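# EXACT TAIL CONDITIONS FOR STOCHASTIC GRADIENT DESCENT WITH INTEGRABLE ERRORS

Claude

*Autonomous unpublished manuscript*

We study the Robbins–Monro process $x_{n+1}=x_n-a_n(\nabla f(x_n)+\xi_n)$ in a separable Hilbert space. The function $f$ is bounded below and has a Lipschitz gradient. The errors are conditionally centered and dominated by an integrable variable $\zeta$. The iterates are not assumed bounded.

Let $a_n=1/n$ and $G(u)=E\,\zeta I_{\{\zeta>u\}}$. For convex $f$ on $R^d$ the gradients always tend to zero almost surely. In infinite dimension this holds for all convex $f$ and all such errors exactly when $G(u)=o((\log\log u)^{-1/2})$. For convergence of the values of convex $f$ to the infimum, the exact condition is $G(u)=O((\log u)^{-1/2})$ in $R^d$, $d\ge2$, and $G(u)=o((\log u)^{-1/2})$ in infinite dimension. Without convexity, the gradients are guaranteed to tend to zero exactly when $\int^\infty G(u)^2\,du/u<\infty$. The main tool is a sharp dimension-free estimate for convex gradient flows with forcing.

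## 1. Introduction

Suppose that a function $f$ on a Hilbert space is to be minimized, and that its gradient $m$ can be observed only with error. The procedure of Robbins and Monro [15], now usually called stochastic gradient descent, is

$$x_{n+1}=x_n-a_n\,(m(x_n)+\xi_n).\tag{1}$$

If $f(x)=|x|^2/2$ and $a_n=1/n$, then $-x_{n+1}$ is the average of the first $n$ errors. For i.i.d. errors, convergence is then the strong law of large numbers and needs only a first moment.

Goodsell and Hanson [6] asked how close to a first moment one can come for other $m$. On the line they proved convergence of $x_n$ under an $L\log L$ condition. They also identified the obstruction: the very large errors eventually stop occurring, and those which remain are biased. They showed that the process can converge even though $\sum a_n\xi_n$ diverges, provided that $|m|$ is large enough to overcome this bias.

We determine what remains true when no lower bound on $|m|$ is available. This is the situation for a general convex function, an ill-posed least squares problem, or a nonconvex function without coercivity. The gradients, the values and the iterates turn out to have different thresholds. For smooth convex functions in infinite dimension and $a_n=1/n$, these lie at

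$$L(\log\log L)^{1/2},\qquad L(\log L)^{1/2},\qquad L\log L .$$

The first drops to $L^1$ if the dimension is finite or the errors are i.i.d. The exponent in the second cannot be lowered even for i.i.d. errors in the plane. We give necessary and sufficient conditions on the dominating tail, most of them for general gains which need not be monotone.

The results are stated in Section 2 and compared with earlier work in Section 3. Section 4 proves the convergence statements, and Section 5 proves their sharpness.

## 2. The model and the results

Let $H\ne\{0\}$ be a real separable Hilbert space, and let $m:H\to H$ be Lipschitz with constant $L>0$. Let $(\mathcal F_n)$ be a filtration, let $x_1$ be $\mathcal F_1$-measurable and $\xi_n$ be $\mathcal F_{n+1}$-measurable, and define $x_n$ by (1).

Fix a random variable $\zeta\ge1$ with $E\zeta<\infty$, and put $G(u)=E\,\zeta I_{\{\zeta>u\}}$. The errors are *admissible* if, for some constant $K\ge1$, all $n$ and all $s\ge0$,

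$$P\{|\xi_n|>Ks(1+|m(x_n)|)\mid\mathcal F_n\}\le P\{\zeta>s\},\qquad E\{\xi_n\mid\mathcal F_n\}=0.\tag{2}$$

The gains are nonrandom, and we always assume

$$a_n>0,\qquad \sum a_n=\infty,\qquad \sum E\min(1,a_n^2\zeta^2)<\infty.\tag{3}$$

In particular $\sum a_n^2<\infty$. Condition (3) holds for $a_n=a/n$ whatever $\zeta$ is; see Section 3.

We consider three classes of Lipschitz functions $m$.

- The *gradient class*: $m=\nabla f$, where $f_*=\inf f>-\infty$.
- The *convex class*: the same, with $f$ convex. The infimum need not be attained.
- The *cocoercive class*: $m$ has a zero, and

$$\langle m(x)-m(y),x-y\rangle\ge|m(x)-m(y)|^2/L\quad\text{for all }x,y.\tag{4}$$

The last class contains $x\mapsto x-T(x)$ for every nonexpansive map $T$ with a fixed point. By the Baillon–Haddad theorem [2], every member of the convex class satisfies (4).

Given $H$, $\zeta$ and the gains, we say that a conclusion is *guaranteed* for a class if it holds almost surely for every $m$ in the class, every $x_1$, and every admissible sequence of errors.

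Put $t_n=a_1+\dots+a_{n-1}$, $G_n=G(1/a_n)$, and

$$I_j=\{n:j\le t_n<j+1\},\qquad b_j=\sum_{n\in I_j}a_nG_n .$$

Thus $b_j$ measures the bias that can accumulate in the $j$th unit of time, and $b_j\to0$. For a nonnegative sequence $b$, taken to vanish at negative indices, and for $\alpha=1,2$, define

$$W_\alpha(b;J)=\sum_{i\ge0}2^{-\alpha i}\Big(\sum_{J-2^i\le j<J}b_j\Big)^2.\tag{5}$$

We use four conditions, each of which implies the one before it:

$$W_2(b;J)\to0\quad\text{as }J\to\infty,\tag{6a}$$

$$W_1(b;J)\to0\quad\text{as }J\to\infty,\tag{6b}$$

$$\sum b_j^2<\infty,\tag{6c}$$

$$\sum b_j<\infty.\tag{6d}$$

For nonincreasing gains they are equivalent, respectively, to

$$G_n^2\log t_n\to0,\qquad G_n^2t_n\to0,\qquad\sum a_nG_n^2<\infty,\qquad\sum a_nG_n<\infty.\tag{7}$$

**THEOREM 1.** *Assume (3).*

*(a) Under (6a), $m(x_n)\to0$ is guaranteed for the convex class.*

*(b) Under (6b), $f(x_n)\to f_*$ is guaranteed for the convex class, and $m(x_n)\to0$ is guaranteed for the cocoercive class.*

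*(c) Under (6c), $m(x_n)\to0$ and convergence of $f(x_n)$ to a finite limit are guaranteed for the gradient class.*

*(d) Under (6d), weak convergence of $x_n$ to a zero of $m$ is guaranteed for the cocoercive class.*

*Conversely, each of these six conclusions is guaranteed only if the stated condition holds. In (c) and (d) this is so for every $H$. In (a) and (b) it is so when $H$ is infinite-dimensional.*

In finite dimension less is needed.

**THEOREM 2.** *Assume (3), let $H=R^d$, and consider the convex class.*

*(a) The conclusion $m(x_n)\to0$ is always guaranteed. If $d=1$, so is $f(x_n)\to f_*$.*

*(b) Let $d\ge2$ and let the gains be nonincreasing. Then $f(x_n)\to f_*$ is guaranteed if and only if $\sup G_n^2t_n<\infty$. If this fails, there are i.i.d. admissible errors and a function $f$ attaining its minimum for which $\limsup f(x_n)=\infty$ almost surely.*

The next theorem shows that identical distribution helps in one case and not in another.

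**THEOREM 3.** *Let the gains be nonincreasing, and let the errors be i.i.d. with mean zero and independent of $x_1$.*

*(a) If (3) holds with $\zeta=\max(1,|\xi_1|)$, then $m(x_n)\to0$ almost surely for every $m$ in the convex class, in every $H$.*

*(b) Assume (3), let $H=R$, and let $\xi_1$ have the law of $\zeta-E\zeta$. Then $m(x_n)\to0$ almost surely for every $m$ in the gradient class and every $x_1$ if and only if $\sum a_nG_n^2<\infty$.*

For $a_n=1/n$, part (a) assumes nothing about the law of $\xi_1$ except that it has mean zero. The example $f(x)=|x|^2/2$ shows that this is necessary.

**COROLLARY.** *Let $a_n=a/n$ with $a>0$. Each conclusion below is guaranteed if and only if the condition in the last column holds.*

| Class | Conclusion | Space | Condition |
|---|---|---|---|
| convex | $m(x_n)\to0$ | $R^d$ | none |
| convex | $m(x_n)\to0$ | $\dim H=\infty$ | $G(u)=o((\log\log u)^{-1/2})$ |
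| convex | $f(x_n)\to f_*$ | $R$ | none |
| convex | $f(x_n)\to f_*$ | $R^d$, $d\ge2$ | $G(u)=O((\log u)^{-1/2})$ |
| convex | $f(x_n)\to f_*$ | $\dim H=\infty$ | $G(u)=o((\log u)^{-1/2})$ |
| cocoercive | $m(x_n)\to0$ | $\dim H=\infty$ | $G(u)=o((\log u)^{-1/2})$ |
| gradient | $m(x_n)\to0$ | any | $\int_1^\infty G(u)^2du/u<\infty$ |
| gradient | $f(x_n)$ converges | any | $\int_1^\infty G(u)^2du/u<\infty$ |
| cocoercive | $x_n$ converges weakly to a zero | any | $E\zeta\log\zeta<\infty$ |

**PROOF.** Use (7), the monotonicity of $G$, and $t_n\sim a\log n$. For the last line, $\int_1^\infty G(u)\,du/u=E\zeta\log\zeta$. ∎

**REMARK.** The condition in the second line follows from $E\zeta(\log\log(e\zeta))^{1/2}<\infty$. Those in lines four to eight follow from $E\zeta(\log\zeta)^{1/2}<\infty$. Indeed, if $\zeta'$ is an independent copy of $\zeta$, then

$$\int_1^\infty G(u)^2\,\frac{du}u=E\,\zeta\zeta'\log\min(\zeta,\zeta')\le\big(E\zeta(\log\zeta)^{1/2}\big)^2 .$$

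Neither exponent $1/2$ can be lowered: take $G(u)$ eventually proportional to $(\log\log u)^{-\beta}$ or $(\log u)^{-\beta}$, with $\beta<1/2$ close to $1/2$.

The convergence results rest on the following deterministic estimates.

**THEOREM 4.** *Let $z:[0,T]\to H$ be continuous and piecewise $C^1$, with $z'=-m(z)+g$. Put*

$$B_i=\int_{\max(0,T-2^i)}^T|g(t)|\,dt,\qquad V_\alpha=\sum_{i\ge0}2^{-\alpha i}B_i^2 .$$

*There is a constant $C$, depending only on $L$, with the following properties. In the convex class, for every $y\in H$,*

$$|m(z(T))|^2\le4\,(f(z(0))-f_*)/T+CV_2,\tag{8}$$

$$f(z(T))-f_*\le6\,(f(y)-f_*)+3|z(0)-y|^2/T+CV_1.\tag{9}$$

*In the cocoercive class, if $m(\theta)=0$,*

$$|m(z(T))|^2\le C|z(0)-\theta|^2/T+CV_1.\tag{10}$$

*In the convex class on $R^d$,*

$$|m(z(T))|\le4^{9^d}\max\{|m(z(0))|,\ 3\sup|g|\}.\tag{11}$$

If $|g|\le\delta$, then $V_2\le C\delta^2\log(2+T)$. So arbitrary errors of size $\delta$, acting for time $T$, contribute at most $C\delta(\log(2+T))^{1/2}$ to the gradient of a smooth convex function, in any dimension. In a fixed finite dimension their contribution does not grow with $T$.

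## 3. The assumptions and earlier work

The domination in (2) is modeled on [6]. We let the errors grow with $|m(x)|$, as Bertsekas and Tsitsiklis [4] do, whereas [6] lets them grow with $|x|$. Regression functions which vary with $n$ are also allowed in [6], so our theorems do not contain those of [6].

The gains in [6] satisfy $\#\{n:a_n\ge a\}\le C/a$, a condition going back to Jamison, Orey and Pruitt [7]. Their decreasing rearrangement is then at most $C/n$, so $\sum\min(1,a_n^2\zeta^2)\le C'\zeta$. Thus (3) covers all such gains with infinite sum, for every integrable $\zeta$.

The last condition in (3) corresponds to two of Kolmogorov's three series, and (6d) corresponds to the third. Both hold if $E\zeta^p<\infty$ and $\sum a_n^p<\infty$ for some $p\in(1,2]$. The distinctions among (6a)–(6d) are therefore invisible under the usual hypotheses.

Krasulina [9] treated $p$th moments, $p>1$, on the line. Nguyen, Nguyen, Nguyen and Maguluri [12] treat them in $R^d$, under a drift condition or for nonexpansive maps with a bounded set of fixed points. They point out that $p=1$ is beyond their theorem. Karandikar, Rao and Vidyasagar [8] use a generalized strong law to treat very heavy tails when the root is strongly attracting. The differential equation method [10], [3] also applies with first moments, but it needs compactness of the trajectory. Without compactness, the standard result in the gradient class is that of [4], which assumes finite variances.

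Theorem 1(d) is the expected Hilbert space form of the $L\log L$ result of [6]. Its proof is the usual one, as in [5], and we include it for comparison. We have not found the other criteria, or the estimates (8) and (11), in the literature.

Several ingredients are borrowed. The truncation is that of [6]. Blocks of unit time are standard [10], [3], and square-summable block errors are used by Qiu, Ma and Milzarek [14]. Lyapunov functions centered at the final point were used for error-free methods by Lee, Park and Ryu [11] and by Suh, Roh and Ryu [17]. The auxiliary path in Lemma 4 is related to the auxiliary sequences of Zamani and Glineur [18]. The first example in Section 5 reflects the classical failure of maximal regularity in the supremum norm for linear equations; see Baillon [1]. Estimate (8) shows that, up to a constant, nonlinear convex problems are no worse than this linear one.

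## 4. Proofs of convergence

The letter $C$ denotes finite constants whose values do not matter. In pathwise arguments they may depend on the sample point. Differential inequalities are understood almost everywhere. In the gradient class we use the standard inequality $|m(x)|^2\le2L(f(x)-f_*)$.

The first two lemmas reduce the process to a differential equation. The next two lead to Theorem 4.

**LEMMA 1.** *Let $c_i$ be the sum of the $b_j$ with $2^{i-1}<J-j\le2^i$. Then*

$$W_\alpha(b;J)\le12\sum_{i\ge0}2^{-\alpha i}c_i^2.\tag{12}$$

*If $\eta$ is nonnegative and square-summable, then $W_\alpha(\eta;J)\to0$. Hence (6a) and (6b) persist when $\eta$ is added to $b$, and (6d)$\Rightarrow$(6c)$\Rightarrow$(6b)$\Rightarrow$(6a). For nonincreasing gains these conditions take the forms (7).*

**PROOF.** The inner sum in (5) is $c_0+\dots+c_i$. Young's convolution inequality gives (12), since $(1-2^{-1/2})^{-2}<12$.

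By (12) and the Cauchy–Schwarz inequality, $W_2(\eta;J)\le W_1(\eta;J)\le12\sum\eta_j^2$. Also $W_\alpha^{1/2}$ is subadditive, and it tends to zero on finitely supported sequences. This proves the second assertion and its consequences.

For nonincreasing gains put $\gamma(t)=G_n$ on $[t_n,t_{n+1})$. This function decreases to zero, and $\gamma(j+1)/2\le b_j\le2\gamma(j)$ for large $j$. This settles (6c), and (6d) is immediate.

Let $\Sigma_\alpha(J)=\sum_{2^i\le J/2}2^{(2-\alpha)i}$, which is of order $\log J$ for $\alpha=2$ and of order $J$ for $\alpha=1$. For large $J$,

$$\tfrac14\gamma(J)^2\Sigma_\alpha(J)\le W_\alpha(b;J)\le4\gamma(J/2)^2\Sigma_\alpha(J)+CJ^{-\alpha}\Big(\sum_{j<J}b_j\Big)^2 .$$

The last term always tends to zero when $\alpha=2$. When $\alpha=1$ it does so if $\gamma(t)=o(t^{-1/2})$. This settles (6a) and (6b). ∎

Let $n(t)$ be the index with $t_n\le t<t_{n+1}$.

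**LEMMA 2.** *Assume (2) and (3). Almost surely there are a continuous piecewise linear path $z$ and a nonnegative square-summable sequence $\eta$ with the following property. Put*

$$g=z'+m(z),\qquad e_j=b_j+\eta_j,\qquad M(T)=1+\sup_{t\le T}|m(z(t))| .$$

*Then, for all large $j$ and $j\le t<j+1$,*

$$|g(t)|+|z(t)-x_{n(t)}|\le C\,M(j+1)\,e_j.\tag{13}$$

**PROOF.** Put $N_n=1+\max_{k\le n}|m(x_k)|$ and $\varepsilon_n=\xi_n/(KN_n)$. Given $\mathcal F_n$, the variable $|\varepsilon_n|$ is stochastically dominated by $\zeta$. Define

$$\varepsilon_n'=\varepsilon_nI_{\{a_n|\varepsilon_n|\le1\}},\qquad\beta_n=E\{\varepsilon'_n\mid\mathcal F_n\},\qquad D_n=a_n(\varepsilon_n'-\beta_n).$$

Since $\varepsilon_n$ is conditionally centered, $|\beta_n|\le G_n$. By (3), both $\sum P\{\varepsilon_n\ne\varepsilon_n'\}$ and $\sum E|D_n|^2$ are finite. Hence, almost surely,

$$a_n\xi_n=KN_n(a_n\beta_n+D_n)\quad\text{for all large }n.\tag{14}$$

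Let $I_j^*=I_j\cup\{n(j)\}$, the set of values of $n(t)$ on $[j,j+1)$. Put

$$\eta_j=\max_{n\in I_j^*}a_n+\max_{p\le q\text{ in }I_j^*}\Big|\sum_{k=p}^qD_k\Big|,\qquad N_j^*=\max_{n\in I_j^*}N_n .$$

Each large index lies in at most two of the sets $I_j^*$. Doob's inequality therefore gives $E\sum\eta_j^2<\infty$.

Since $N_k$ is nondecreasing, summation by parts gives $|\sum_{k=p}^qN_kD_k|\le N_j^*\eta_j$ for $p\le q$ in $I^*_j$. Also $\sum_{I_j^*}a_nG_n\le b_j+C\eta_j$. By (14), for large $j$,

$$\Big|\sum_{k=p}^qa_k\xi_k\Big|\le CN_j^*e_j\qquad(p\le q\text{ in }I_j^*).\tag{15}$$

Let $\tilde x$ be the piecewise linear path with $\tilde x(t_n)=x_n$. Let $w(t)=-\int_0^t\xi_{n(s)}\,ds$, and let $\bar w$ interpolate $w$ linearly between the integers. Define $z=\tilde x-w+\bar w$. For $n=n(t)$,

$$g(t)=\bar w'(t)+m(z(t))-m(x_n),\qquad|z(t)-x_n|\le|x_{n+1}-x_n|+|w(t)-\bar w(t)|.\tag{16}$$

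By (15), this gives (13) with $N_j^*$ in place of $M(j+1)$. It follows that

$$N_j^*\le\max\{N_{j-1}^*,\ M(j+1)+Ce_jN_j^*\}.$$

Since $e_j\to0$, eventually $N_j^*\le\max\{N_{j-1}^*,2M(j+1)\}$. Therefore $N_j^*\le CM(j+1)$. ∎

We record two consequences. First, $M$ is bounded as soon as

$$|m(z(T))|\le C+\tfrac12M(\lceil T\rceil)\quad\text{for all large }T.\tag{17}$$

To see this, take the supremum over $T\le J$ with $J$ an integer.

Second, if $M$ is bounded, then $g(t)\to0$ and $x_n-z(t_n)\to0$. It is then enough to prove the assertions about $m(x_n)$ and $f(x_n)$ for $m(z(t))$ and $f(z(t))$.

**LEMMA 3.** *Let $m$ be in the convex class. Let $u$ be continuous and piecewise $C^1$ on $[0,T]$, with $u'=-m(u)+h$, where $h=0$ near $T$. Then*

$$|m(u(T))|^2\le\frac{2(f(u(0))-f_*)}T+\frac12\int_0^T\frac{|h(T-s)|^2}s\,ds .$$

**PROOF.** We look backward from time $T$. Put

$$X(s)=u(T-s)-u(T),\qquad\Delta(s)=f(u(T-s))-f(u(T)),\qquad v(s)=m(u(T-s)),$$

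and let $Y=X/s$. Then $X'=v-h(T-s)$ and $\Delta'=\langle v,X'\rangle$. Convexity gives $\Delta\le\langle v,X\rangle$.

The function $Q=\Delta/s-|Y|^2/2$ therefore satisfies

$$\begin{aligned}sQ'&=\langle v,X'\rangle-\Delta/s-\langle Y,X'\rangle+|Y|^2\\&\ge\langle v-Y,X'-Y\rangle\\&=|v-Y|^2-\langle v-Y,h(T-s)\rangle\ \ge\ -|h(T-s)|^2/4 .\end{aligned}$$

Since $h$ vanishes near $T$, we have $Q(0+)=|m(u(T))|^2/2$. Also $Q(T)\le(f(u(0))-f_*)/T$. Divide by $s$ and integrate. ∎

The next lemma replaces a forcing term by one which is spread evenly over each dyadic scale and vanishes near $T$.

**LEMMA 4.** *Let $m$ satisfy (4), and let $z$, $g$, $V_\alpha$ be as in Theorem 4. There is a continuous piecewise $C^1$ path $u$ with $u(0)=z(0)$ and $u'=-m(u)+h$, such that $h=0$ near $T$ and*

$$|z(T)-u(T)|^2+\int_0^Ts^{1-\alpha}|h(T-s)|^2\,ds\le CV_\alpha\qquad(\alpha=1,2).$$

*Here $C$ is an absolute constant.*

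**PROOF.** Let $\kappa(t)=2/(T-t)$ for $t<T-1$, and $\kappa(t)=0$ otherwise. Let $u$ solve

$$u'=-m(u)+\kappa\,(z-u),\qquad u(0)=z(0).$$

Put $h=\kappa(z-u)$ and $\rho=|z-u|$. Since $m$ is monotone, $\rho'\le|g|-\kappa\rho$. Thus, for $2^i\le s\le\min(2^{i+1},T)$,

$$\rho(T-s)\le\int_s^T(s/\sigma)^2|g(T-\sigma)|\,d\sigma\le\rho_i:=16\sum_{l>i}4^{i-l}B_l .$$

For $\alpha\le2$ we have

$$2^{-\alpha i/2}\rho_i\le16\sum_{l>i}2^{i-l}\,2^{-\alpha l/2}B_l .$$

Young's inequality gives $\sum2^{-\alpha i}\rho_i^2\le256V_\alpha$.

Since $|h(T-s)|\le2\rho(T-s)/s$ for $s\ge1$, the integral in the lemma is at most $4\sum2^{-\alpha i}\rho_i^2$. Finally $\rho(T)\le\rho_0+B_0$. ∎

**PROOF OF THEOREM 4.** Take $u$ and $h$ from Lemma 4. Estimate (8) follows from Lemma 3 and the inequality

$$|m(z(T))|^2\le2|m(u(T))|^2+2L^2|z(T)-u(T)|^2 .$$

For (9), put $\Phi(t)=t(f(u)-f_*)+|u-y|^2/2$. By convexity,

$$\Phi'\le f(y)-f_*+t|h|^2/4+|h|(2\Phi)^{1/2}\le f(y)-f_*+T|h|^2+\Phi/T .$$

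Gronwall's inequality yields

$$f(u(T))-f_*\le3\Big(f(y)-f_*+\frac{|z(0)-y|^2}{2T}+\int_0^T|h|^2\Big).$$

Moreover,

$$f(z)-f_*\le f(u)-f_*+|m(u)||z-u|+\tfrac L2|z-u|^2\le2(f(u)-f_*)+L|z-u|^2 .$$

Lemma 4 with $\alpha=1$ now gives (9).

For (10), let $v=m(u)$, a Lipschitz function of $t$. By (4), $\langle v',u'\rangle\ge|v'|^2/L$. Hence

$$(|v|^2)'=2\langle v',h-u'\rangle\le2|v'||h|-2|v'|^2/L\le L|h|^2/2.\tag{18}$$

Also $\langle v,u-\theta\rangle\ge|v|^2/L$. So $\Phi=t|v|^2/L+|u-\theta|^2/2$ satisfies $\Phi'\le T|h|^2+\Phi/T$. Gronwall's inequality and Lemma 4 give (10).

For (11), let $r>\max\{|m(z(0))|,3\sup|g|\}$, and suppose that $|m(z(T))|\ge4^Nr$. For $0\le k\le N$ let $s_k$ be the last time at which $|m(z)|=4^kr$, and put $z_k=z(s_k)$. These times increase with $k$, and the points $z_k$ are distinct.

On $[s_k,T]$ we have $|m(z)|\ge4^kr\ge3|g|$. Consequently

$$-(f(z))'\ge\tfrac23|m(z)|^2\ge\tfrac12\,4^kr\,|z'| .$$

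Let $l>k$, and let $\phi$ be the unit vector in the direction of $z_k-z_l$. By convexity and the last inequality,

$$\langle m(z_k),\phi\rangle\ge\frac{f(z_k)-f(z_l)}{|z_k-z_l|}\ge\tfrac12\,4^kr .$$

On the other hand, monotonicity gives

$$\langle m(z_l),\phi\rangle\le\langle m(z_k),\phi\rangle\le4^kr\le\tfrac14\,4^lr .$$

Thus the $N+1$ unit vectors $m(z_k)/|m(z_k)|$ are at mutual distances at least $1/4$. Comparing the volumes of balls of radii $1/8$ and $9/8$ gives $N+1\le9^d$. This proves (11). ∎

From now on $z$, $g$, $e$ and $M$ are those of Lemma 2, and $j_0$ is an integer from which (13) holds. In the gradient class,

$$(f(z))'\le\tfrac12\big(|g|^2-|m(z)|^2\big).\tag{19}$$

**PROOF OF SUFFICIENCY IN THEOREM 1.** Apply Theorem 4 on $[j_0,T]$, and let $J=\lceil T\rceil$. Since $T-2^i\ge J-2^{i+1}$, (13) gives

$$V_\alpha\le CM(J)^2\,W_\alpha(e;J).$$

(a) By Lemma 1, $W_2(e;J)\to0$. So (8) implies (17), and $M$ is bounded. Then $V_2\to0$, and (8) gives $m(z(T))\to0$.

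(b) Now $W_1(e;J)\to0$. In the convex class $M$ is bounded by (a), and (9) gives

$$\limsup f(z(T))-f_*\le6(f(y)-f_*)$$

for every $y$. Hence $f(z(T))\to f_*$. In the cocoercive class, repeat the proof of (a) with (10) in place of (8).

(c) Here $\sum e_j^2<\infty$. By (13) and (19),

$$|m(z(T))|^2\le2L(f(z(j_0))-f_*)+CM(J)^2\sum_{j\ge j_0}e_j^2,$$

where $C$ does not change when $j_0$ is increased. For large $j_0$ this gives (17). Hence $M$ is bounded and $g$ is square-integrable.

By (19), $f(z)$ converges and $\int|m(z)|^2<\infty$. Since $z'$ is bounded, $m(z(t))$ is uniformly continuous. It therefore tends to zero.

(d) By (b), $m(x_n)\to0$, so $N_n$ is almost surely bounded. Let $m(\theta)=0$ and $U(x)=(1+|x-\theta|^2)^{1/2}$. Then

$$U(x+y)\le U(x)+\langle\nabla U(x),y\rangle+2\min(|y|,|y|^2).$$

By (4), $U(x-a_nm(x))\le U(x)$ when $a_n\le2/L$. So, for large $n$,

$$E\{U(x_{n+1})\mid\mathcal F_n\}\le U(x_n)+2K^2N_n^2\,E\min(a_n\zeta,a_n^2\zeta^2).$$

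The last term is almost surely summable, by (3) and (6d). A nonnegative adapted sequence satisfying such an inequality converges almost surely [16]. By separability, almost surely $|x_n-\theta|$ converges for all zeros $\theta$ at once.

If a subsequence of $x_n$ tends weakly to $x$, then (4) and $m(x_n)\to0$ give $m(x)=0$. If $x$ and $x'$ are two such limits, then $\langle x_n,x-x'\rangle$ converges, which forces $x=x'$. This is Opial's argument [13]. Since $x_n$ is bounded, it converges weakly. ∎

**PROOF OF SUFFICIENCY IN THEOREM 2.** (a) Since $e_j\to0$, (11) on $[j_0,T]$ gives (17) when $j_0$ is large. So $M$ is bounded and $g(t)\to0$. As $f$ is bounded below, (19) shows that $\liminf|m(z(t))|=0$. Applying (11) from late times at which $|m(z)|$ is small, we obtain $m(z(t))\to0$.

If $d=1$, the set $\{f\ge f_*+\epsilon\}$ consists of at most two half-lines, and $|m|$ is bounded away from zero on them. Hence $f(x_n)\to f_*$.

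(b) Assume $\sup G_n^2t_n<\infty$. By (a) and (13), for large $t$ we have $|g(t)|\le Ct^{-1/2}+g_2(t)$ with $g_2$ square-integrable. In particular $\int_0^t|g|=O(t^{1/2})$. Convexity gives

$$(|z|^2/2)'\le f(0)-f_*+|g||z|,$$

and it follows that $|z(t)|=O(t^{1/2})$.

We claim that, for all $\epsilon,A>0$ and all large $t$,

$$f(z(t))\ge f_*+\epsilon\quad\text{implies}\quad|m(z(t))|\ge At^{-1/2}.\tag{20}$$

If not, there are numbers $r_k\to\infty$ and points $z_k$ with

$$f(z_k)\ge f_*+\epsilon,\qquad|z_k|\le Cr_k,\qquad|m(z_k)|\le A/r_k .$$

The values $f(z_k)\le f(0)+\langle m(z_k),z_k\rangle$ are bounded. Pass to a subsequence along which $z_k/r_k\to q$. For every $y$ and every $\lambda>0$, convexity gives

$$f(y+\lambda q)=\lim f\big((1-\lambda/r_k)y+(\lambda/r_k)z_k\big)\le f(y).$$

Therefore

$$f(z_k)\le f(y+r_kq)+\langle m(z_k),z_k-y-r_kq\rangle\le f(y)+o(1).$$

This is impossible if $f(y)<f_*+\epsilon$, so (20) holds.

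Take $A$ large. By (19) and (20), $(f(z))'\le-1/t+g_2^2$ whenever $t$ is large and $f(z)\ge f_*+\epsilon$. So there are arbitrarily late times $s$ with $f(z(s))<f_*+\epsilon$. After such a time, $f(z)$ never exceeds $f_*+\epsilon+\int_s^\infty g_2^2$. ∎

**PROOF OF THEOREM 3(a).** Let $\beta_n=E\,\xi_1I_{\{|\xi_1|\le1/a_n\}}$. Then $\beta_n\to0$. Because the gains are monotone,

$$\sum|\beta_{n+1}-\beta_n|\le E|\xi_1| .$$

Truncating $\xi_n$ itself, without normalization, gives $a_n\xi_n=a_n\beta_n+D_n$ for large $n$. Here the $D_n$ are independent and centered, with $\sum E|D_n|^2<\infty$. Form $\eta_j$ from these $D_n$ as in Lemma 2, and add $\sum_{n\in I_j^*}|\beta_{n+1}-\beta_n|$ to it. The resulting sequence is still square-summable.

Let $c(t)$ interpolate the values $c(j)=-\beta_{n(j)}$ linearly. Then $c(t)\to0$ and $\int|c'|<\infty$. For large $j$ and $j\le t\le j+1$,

$$|w(t)-w(j)-(t-j)c(j)|\le C\eta_j .$$

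So $|w-\bar w|+|\bar w'-c|\le C\eta_j$ on this interval. Also $|x_{n+1}-x_n|\le CN_j^*\eta_j$ for $n\in I_j^*$. By (16),

$$g=c+h,\qquad|h(t)|\le CM(j+1)\eta_j .$$

Put $y=m(z)-c$, so that $z'=-y+h$. The computation in (18) gives $(|y|^2)'\le L|h|^2/2+2|y||c'|$. Hence

$$\sup_{[s,T]}|y|\le|y(s)|+\Big(\frac L2\int_s^T|h|^2\Big)^{1/2}+2\int_s^\infty|c'|.\tag{21}$$

For large fixed $s$ this implies (17). So $M$ is bounded, $h$ is square-integrable, and $g(t)\to0$. By (19), $\liminf|y(s)|=0$. Now (21) gives $m(z(t))\to0$. ∎

The sufficiency in Theorem 3(b) is a case of Theorem 1(c).

## 5. Sharpness

Let $\zeta_n$ be independent copies of $\zeta$. We use two kinds of admissible errors. The first is

$$\xi_n=\big(\zeta_nI_{\{\zeta_n>1/a_n\}}-G_n\big)u_n,\tag{22}$$

with nonrandom vectors $|u_n|\le1$. Call $\{\zeta_n>1/a_n\}$ a *jump*. By (3) the probabilities of the jumps are summable. In the absence of a jump,

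$$x_{n+1}=x_n-a_nm(x_n)+a_nG_nu_n.\tag{23}$$

The second kind is i.i.d., namely $\zeta_n-E\zeta$ times a fixed vector. Put

$$S_n=-\sum_{k<n}a_k(\zeta_k-E\zeta),\qquad R_n=\sum_{k<n}a_kG_k .$$

By (3) and truncation at $1/a_k$,

$$S_n-R_n\ \text{ converges almost surely.}\tag{24}$$

Taking $m=0$ shows at once that (6d) is necessary in Theorem 1(d). This is the mechanism described in [6, Section 5].

**NECESSITY IN THEOREM 1(a) AND (b).** Let $\phi_0,\phi_1,\dots$ be an orthonormal basis of $H$. Write $x^{(i)}$ for the coordinates, and take

$$f(x)=\tfrac12\sum2^{-i}(x^{(i)})^2,\qquad x_1=0 .$$

Suppose that $W_\alpha(b;J)$ does not tend to zero. Choose $J_0$ so that $a_n\le1/2$ from block $I_{J_0}$ on. Deleting finitely many $b_j$ changes $W_\alpha(b;J)^{1/2}$ by $o(1)$. So there are $c>0$ and $J_0<J_1<\cdots$ with

$$W_\alpha\big(bI_{[J_{k-1},\infty)};J_k\big)\ge c\quad\text{for all }k\ge1 .$$

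Use the errors (22), with $u_n=0$ before block $I_{J_0}$. If $n\in I_j$, where $J_{k-1}\le j<J_k$ and $2^{i-1}<J_k-j\le2^i$, let $u_n=\phi_i$.

Let $\bar x_n$ be the solution of (23) starting at $0$. Its coordinates are nonnegative. Let $n$ be the first index of $I_{J_k}$, and form the sums $c_i$ of Lemma 1 from the truncated sequence, with $J=J_k$.

The $i$th coordinate has received pushes of total size $c_i$ during the last $2^i+1$ units of time. Each push has since been multiplied by factors $1-2^{-i}a_l$, whose product is at least $e^{-4}$. So $\bar x_n^{(i)}\ge e^{-4}c_i$, and (12) gives

$$\sum2^{-\alpha i}|\bar x_n^{(i)}|^2\ge e^{-8}c/12.\tag{25}$$

The left side is $|m(\bar x_n)|^2$ for $\alpha=2$, and $2f(\bar x_n)$ for $\alpha=1$. The recursion is linear, and the effect of each of the finitely many jumps decays to zero. Hence $x_n-\bar x_n\to0$, and the corresponding conclusion fails almost surely.

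For the cocoercive class, identify $H$ with complex $\ell^2$ regarded as a real space. Let $m$ multiply the $i$th coordinate by

$$\mu_i=2^{-i}+\sqrt{-1}\,2^{-i/2}.$$

Since $\operatorname{Re}\mu_i\ge|\mu_i|^2/2$, (4) holds with $L=2$.

Use the same construction with $\alpha=1$, but multiply $u_n=\phi_i$ by the phase of $\prod_{l\le n}(1-a_l\mu_i)$. At any given time, all contributions to a coordinate then have the same phase. For $a\le1/2$,

$$1-2^{-i}a\le|1-a\mu_i|\le(1-2^{-i}a)^{1/2}.$$

So (25) still holds, and the effect of the jumps still decays. Since $|m(x)|^2\ge\sum2^{-i}|x^{(i)}|^2$, almost surely $m(x_n)$ does not tend to zero. ∎

**NECESSITY IN THEOREM 1(c).** It suffices to take $H=R$. Suppose $\sum b_j^2=\infty$. Choose a block from which on $a_n\le1/2$, $b_j\le1$, and the jumps have total probability less than $1/2$. Use (22) with $u_n=0$ before this block and $u_n=1$ from it on. With probability at least $1/2$ the process follows (23) forever. We construct $f$ along this nonrandom trajectory.

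Let $x_1=0$, and let $f=0$ on $(-\infty,0]$. The derivative $m$ will consist of nonoverlapping triangular tents with slopes $\pm1$. Suppose that at the start of block $I_j$ the iterate is at a point $p$, at or to the right of all the tents placed so far.

- If $f(p)<1$, place a positive tent on $[p,p+b_j/2]$. It has height $b_j/4$ and area $b_j^2/16$. The block lasts at most $3/2$ units of time, so the iterate advances by at least $b_j-3b_j/8$. It ends the block at or beyond the end of the tent.
- If $f(p)\ge1$, place a negative tent of area $1$ on $[p,p+2]$. Place nothing more until a block starts with the iterate beyond $p+2$. This happens because $\sum b_j=\infty$.

Later tents do not change earlier iterates. Indeed, to the right of all existing tents the iterates are nondecreasing. Thus $p$ is the largest position reached so far, and the new tent vanishes on $(-\infty,p]$.

The resulting $m$ is Lipschitz, and $0\le f\le2$. Since $\sum b_j^2=\infty$, there are infinitely many negative tents. The iterates tend to infinity with steps tending to zero. So $\limsup|m(x_n)|=1$, and $f(x_n)$ does not converge. ∎

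**NECESSITY IN THEOREM 2(b).** It suffices to take $d=2$. Suppose that $\sup G_n^2t_n=\infty$. Since $R_n\ge G_nt_n$, we have $\limsup G_nR_n=\infty$ and $R_n\to\infty$.

Start with $n_0=1$ and $\epsilon_0=1/2$. Choose increasing indices $n_k$, and define $\epsilon_k$ and $\delta_k$, so that

$$G_{n_k}\le\tfrac12G_{n_{k-1}},\qquad\epsilon_{k-1}G_{n_k}R_{n_k}\ge k,\qquad\epsilon_k=\min(\epsilon_{k-1},1/t_{n_k}),\qquad\delta_k=\tfrac14G_{n_k}.$$

Let $\psi(s)=\int_0^s\min(1,r^+)\,dr$, so that $\psi(s)\ge s-1$. Put

$$f(p,q)=\sum_{k\ge1}\delta_k\,\psi(q-\epsilon_kp).$$

This function is convex and nonnegative, and it vanishes at the origin. Its gradient is bounded and Lipschitz.

Take $x_1=0$ and $\xi_n=(\zeta_n-E\zeta)(1,1)$, and write $x_n=(p_n,q_n)$. The constants below are random but do not depend on $k$ or $n$. Since $\partial f/\partial p\le0$, (24) gives

$$R_n-C\le p_n\le C(1+t_n).$$

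In particular $p_n\ge0$ from some index $\nu$ on.

Fix $k$ with $n_k>\nu$. If $\nu\le n\le n_k$ and $q_n<\epsilon_{k-1}p_n$, the first $k-1$ terms of $f$ have zero gradient at $x_n$. Hence

$$\frac{\partial f}{\partial q}(x_n)\le2\delta_k\le G_n/2 .$$

Let $l$ be the last index in $[\nu,n_k]$ with $q_l\ge\epsilon_{k-1}p_l$, or let $l=\nu$ if there is none. In either case $q_l\ge\epsilon_{k-1}R_l-C$. By (24),

$$q_{n_k}\ge q_l+\tfrac12(R_{n_k}-R_l)-C\ge\epsilon_{k-1}R_{n_k}-C .$$

Also $\epsilon_kp_{n_k}\le C$. Therefore

$$f(x_{n_k})\ge\delta_k(\epsilon_{k-1}R_{n_k}-C)\ge k/4-C .\qquad∎$$

**NECESSITY IN THEOREM 3(b).** Suppose that $\sum a_nG_n^2=\infty$. Define $\delta(x)=G_n/2$ on $[R_n/2,R_{n+1}/2)$. This is a positive nonincreasing function on $[0,\infty)$ with infinite integral. Its Lipschitz minorant

$$\delta_1(x)=\inf_{y\ge0}\big(\delta(y)+|x-y|\big)\ge\min(1,\delta(x+1))$$

also has infinite integral.

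Let $f=0$ on $(-\infty,0]$. On $[0,\infty)$ let $m=f'$ consist alternately of positive humps and negative tents. A hump on $[p,p']$ is $\min(\delta_1(x),x-p,p'-x)$, with $p'$ chosen to make its area $1$. A tent has base $2$ and depth $1$. Then $m$ is bounded and Lipschitz, $m\le\delta$ on $[0,\infty)$, and $0\le f\le1$.

By (24) there is an $A$ such that $\sup|S_n-R_n|\le A$ with probability at least $1/2$. Let $x_1=A$. On this event, if $x_k\ge R_k/2$ for all $k<n$, then $m(x_k)\le G_k/2$ for these $k$. Hence

$$x_n\ge A+S_n-R_n/2\ge R_n/2 .$$

By induction this holds for all $n$. So $x_n\to\infty$ with steps tending to zero, and $\limsup|m(x_n)|\ge1$. ∎

We end with three remarks.

First, the logarithm implied by (8) is needed. For the quadratic $f$ above, take $z(0)=0$ and $g(T-s)=\delta\phi_i$ for $2^{i-1}<s\le2^i\le T$, with $g=0$ elsewhere. Each of these coordinates of $m(z(T))$ equals $\delta(e^{-1/2}-e^{-1})$. So $|m(z(T))|$ is of order $\delta(\log T)^{1/2}$.

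Second, the proof of Theorem 2(a) uses only $a_n\to0$, $\sum a_n=\infty$, and the fact that the partial sums of $a_n\xi_n$ within the blocks $I_j^*$ tend to zero uniformly. It therefore holds pathwise under the noise condition of Kushner and Clark [10], with no stability assumption. By the ergodic theorem and summation by parts, this includes stationary ergodic errors with mean zero when $a_n=1/n$.

Third, two finite-dimensional cases remain undecided. These are the convergence of $m(x_n)$ for the cocoercive class on $R^d$, $d\ge2$, and the convergence of the values for the convex class on $R^d$, $d\ge2$, with nonmonotone gains. In both we have proved only that (6b) is sufficient.

## REFERENCES

[1] Baillon, J.-B. (1980). Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. *C. R. Acad. Sci. Paris* **290** 757–760.

[2] Baillon, J.-B. and Haddad, G. (1977). Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* **26** 137–150.

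[3] Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII, Lecture Notes in Math.* **1709** 1–68.

[4] Bertsekas, D. P. and Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.* **10** 627–642.

[5] Combettes, P. L. and Pesquet, J.-C. (2015). Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* **25** 1221–1248.

[6] Goodsell, C. A. and Hanson, D. L. (1976). Almost sure convergence for the Robbins–Monro process. *Ann. Probability* **4** 890–901.

[7] Jamison, B., Orey, S. and Pruitt, W. (1965). Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete* **4** 40–44.

[8] Karandikar, R. L., Rao, B. V. and Vidyasagar, M. (2025). Revisiting stochastic approximation and stochastic gradient descent. Preprint.

[9] Krasulina, T. P. (1969). On stochastic approximation processes with infinite variance. *Theor. Probability Appl.* **14** 522–526.

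[10] Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, New York.

[11] Lee, J., Park, C. and Ryu, E. K. (2021). A geometric structure of acceleration and its role in making gradients small fast. *Adv. Neural Inf. Process. Syst.* **34**.

[12] Nguyen, H. H., Nguyen, Q., Nguyen, A. D. and Maguluri, S. T. (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

[13] Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** 591–597.

[14] Qiu, J., Ma, B. and Milzarek, A. (2024). Convergence of SGD with momentum in the nonconvex setting: a time window-based analysis. arXiv:2405.16954.

[15] Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

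[16] Robbins, H. and Siegmund, D. (1971). A convergence theorem for nonnegative almost supermartingales and some applications. *Optimizing Methods in Statistics* 233–257. Academic Press, New York.

[17] Suh, J. J., Roh, G. and Ryu, E. K. (2022). Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. *Proc. 39th Internat. Conf. Machine Learning.*

[18] Zamani, M. and Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
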